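# On Pseudorandom Words and Spectral Holes in a Non-Hermitian Hopping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holz, Orland and Zee attributed the spectrum of the Feinberg–Zee sign matrix to the fact that its subdiagonal contains every word. We examine how far this explanation can be pushed. We prove that deterministic sign sequences of length $N\to\infty$ give the same limiting density of eigenvalues as independent signs, provided that no word of length $\lceil(\log\log N)^4\rceil$ exceeds a constant multiple of its random frequency. This covers Legendre symbols, de Bruijn sequences and Champernowne's sequence. Containing every word is not enough, however. For each $\rho<1$ we construct a stationary ergodic sign sequence of positive entropy, containing every word with positive frequency, whose density of states has a hole $|z|<\rho$ in which the Lyapunov exponent vanishes. The least entropy that must be given up to open this hole is of order $\rho^2$, and $\rho>1$ is impossible.

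## I. The Random Sign Model and Its Words

Feinberg and Zee [1] introduced the hopping equation
$$\psi_{k+1}+r_{k-1}\psi_{k-1}=z\psi_k,\qquad r_k=\pm1. \tag{1}$$
On an open chain this is the eigenvalue problem of the $N\times N$ tridiagonal matrix $H_N$ with zero diagonal, ones above it and $r_1,\dots,r_{N-1}$ below it. Write $\Delta_N(z)=\det(z-H_N)$, and let $\mu_N$ be the normalized counting measure of the eigenvalues. They all lie in $|z|\le2$.

Holz, Orland and Zee [2], hereafter HOZ, read a sequence of independent fair signs as a book containing every word. They proposed that its spectrum is assembled from the words, with weight $2^{-L}$ for a word of length $L$. They closed by asking about holes and delocalized states.

Goldsheid and Khoruzhenko [3] later proved that for independent signs $\mu_N$ converges almost surely to a probability measure $\mu$. It is related to the Lyapunov exponent by
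$$\gamma(z)=\int\log|z-z'|\,d\mu(z').$$
For the infinite operator, all books containing every word have the same spectrum as a set [4,5]. This set includes the unit disk [5], and larger regions are known [6–8].

These results do not locate the eigenvalues of a given deterministic finite matrix. Word frequencies fix the limiting normalized traces of all products of $H_N$ and $H_N^\dagger$. For Hermitian matrices traces suffice, and explicit matrices obeying random matrix laws are known [9]. For non-Hermitian matrices one usually has to add noise [10], and without it the distribution predicted by the local structure can be wrong even in the tridiagonal case [11]. We therefore ask which books have the density $\mu$, and how badly a book containing every word can fail to have it.

## II. Basic Formalism

Choose signs $s_k$ with $r_k=s_ks_{k+1}$. Changing the signs of the $\psi_k$ turns (1) into $\psi_{k+1}+\psi_{k-1}=zs_k\psi_k$. Put
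$$A_s=\begin{pmatrix}sz&-1\\1&0\end{pmatrix}=sz\,e_1e_1^T+S,\qquad S=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
To a word $w=(s_1,\dots,s_N)$ we attach $M_w=A_{s_1}\cdots A_{s_N}$. It has determinant 1, its upper left entry is $\pm\Delta_N$, and its norm equals that of the transfer matrix $A_{s_N}\cdots A_{s_1}$.

Let $w^*=(-s_N,\dots,-s_1)$. Since $A_s^T=-A_{-s}$, we have $M_{w^*}=\pm M_w^T$. Since also $M_wSM_w^T=S$,
$$M_{(w,s,w^*)}=\pm\,(sz\,vv^T+S),\qquad v=M_we_1. \tag{2}$$
This is the folding lemma for continued fractions [12], versions of which were applied to the present model in [5,7,8]. Under the fold $\Phi(w)=(w,-,w^*)$ the first column changes by
$$(v_1,v_2)\mapsto\pm(-zv_1^2,\ 1-zv_1v_2). \tag{3}$$

Equation (3) shows how unstable the eigenvalues can be. Folding a single letter repeatedly gives $\Delta_N=z^N$, with every eigenvalue at the origin. One more letter in front gives the polynomial $\pm zv_1-v_2$, whose modulus tends to 1 uniformly on each disk $|z|\le R<1$. That single letter expels all the eigenvalues from the disk.

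We need one classical estimate, proved in the Appendix. On a compact set $\mathcal K\subset\mathbb C\setminus\{0\}$ we have $\inf\gamma>0$, and a uniformly random word of length $n$ satisfies
$$\mathrm{Prob}\big(\,|\log\|M_w(z)\|-n\gamma(z)|>t\,\big)\le Ce^{-ct^2/n} \tag{4}$$
for all $z\in\mathcal K$ and $t>0$.

Write $\Lambda=\log\log N$. Call a family of words of lengths $N\to\infty$ *unrepetitive* if there are integers $L=L(N)$, with $c\Lambda^4\le L\le\log_2N$ for some fixed $c>0$, for which the following holds. After $O(Ne^{-\Lambda^2})$ positions are discarded, no word of length $L$ starts at more than
$$2^{-L}N\exp\big(o(L/\Lambda^2)\big) \tag{5}$$
of the remaining positions. If $r$ is unrepetitive then so is $s$, since an $s$-word of length $L$ is compatible with only two $r$-words of length $L$.

**Theorem 1.** *For every unrepetitive family of sign sequences, $N^{-1}\log|\Delta_N|\to\gamma$ in $L^1_{\rm loc}(\mathbb C)$, and $\mu_N\to\mu$ weakly.*

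The substance is the lower bound on $|\Delta_N|$, which holds without averaging or perturbing the matrix. To our knowledge, earlier proofs of this limit require random signs.

For a stationary law $P$ of the sequence $r$, let $h(P)\le\log2$ be its entropy per letter. Define its Lyapunov exponent and density of states by
$$\gamma_P=\lim_n\frac1n\mathbb E\log\|M_{(s_1,\dots,s_n)}\|,\qquad \mu_P=\frac1{2\pi}\nabla^2\gamma_P .$$

**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties. For each $0<\rho<1$ there is a stationary ergodic law $P$ such that:*

*(a) every finite word has positive probability;*

*(b) $h(P)>0$ and $h(P)\ge\log2-C\rho^2$;*

*(c) almost surely, $\sup_{|z|\le\rho}\log\|M_{(s_1,\dots,s_N)}(z)\|=O((\log\log N)^2)$, and for even $N$ only $O((\log\log N)^2)$ eigenvalues of $H_N$ lie in $|z|\le\rho$.*

*In particular, $\gamma_P$ and $\mu_P$ vanish on $|z|<\rho$. Conversely, if $P$ is stationary and $\mu_P$ vanishes on $|z|<\rho$, then $\rho\le1$ and $h(P)\le\log2-c\rho^2$.*

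By (c), no nonzero solution of (1) is square summable when $z$ lies in the hole. The independent book has no such hole, since $\gamma(0)=0$ is a strict minimum of $\gamma$.

The closest earlier example is the sequence of Chandler-Wilde, Chonchaiya and Lindner [5], which has bounded solutions throughout the unit disk. It is generated by a deterministic recursion and omits the word $+++$. For Hermitian Schrödinger operators there is no analogue of Theorem 2. Kotani [13] showed that a nonperiodic ergodic potential with finitely many real values has positive Lyapunov exponent at almost every real energy.

Sections III–V prove Theorem 1, and Sections VI–VII prove Theorem 2.

## III. Splicing Two Words

Fix a word $(s_1,\dots,s_N)$ and a small $\eta>0$. Let $\mathcal K=\{\eta/2\le|z|\le6\}$ and $g=\frac14\inf_{\mathcal K}\gamma$. In this section and the next, constants may depend on $\eta$.

For integers $0\le a\le b\le N$ set
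$$M(a,b)=A_{s_{a+1}}\cdots A_{s_b},\qquad d(a,b)=\log\|M(a,b)\|.$$
The function $d(a,b)$ is subharmonic in $z$. It obeys all the triangle inequalities, because $\|M^{-1}\|=\|M\|$. On $\mathcal K$ we have $\|A_s\|\le7$, so $0\le d(a,b)\le2(b-a)$ and $\gamma\le2$.

Joining two pieces at $j$ loses
$$B(a,j,b)=d(a,j)+d(j,b)-d(a,b)\ \ge0 .$$
As in the avalanche principle of Goldstein and Schlag [14], this loss is determined near $j$ if the products on both sides keep growing.

**Splicing estimate.** *Let $\ell$ be sufficiently large, $\ell\le j\le N-\ell$ and $z\in\mathcal K$. Put $B_j=B(j-\ell,j,j+\ell)$. Suppose that*
$$B_j\le g\ell,\qquad d(a,j)\ge g(j-a),\qquad d(j,b)\ge g(b-j) \tag{6}$$
*for all $0\le a\le j-\ell$ and $j+\ell\le b\le N$. Then for all these $a,b$,*
$$B(a,j,b)\le B_j+1. \tag{7}$$

To prove this, write the singular value decomposition as $M=\|M\|\,u\tilde u^\dagger+E$, with unit vectors $u,\tilde u$ and $\|E\|=\|M\|^{-1}$. Let
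$$\omega(a,b)=|\tilde u(M(a,j))^\dagger\,u(M(j,b))| .$$
Evaluating the product on the outer singular vectors bounds its norm below, and expanding it bounds its norm above. Thus
$$\omega(a,b)\le e^{-B(a,j,b)}\le\omega(a,b)+3e^{-2g\ell}.$$

The component of $u(MA_s)$ orthogonal to $u(M)$ is at most $7/(\|M\|\,\|MA_s\|)$. The same holds for $\tilde u$ under multiplication on the left. Summing these changes with (6) gives
$$|\omega(a,b)-\omega(j-\ell,j+\ell)|\le Ce^{-2g\ell}.$$
Hence $e^{-B(a,j,b)}\ge e^{-B_j}-Ce^{-2g\ell}\ge e^{-B_j-1}$, which is (7).

## IV. Carrying a Lower Bound Across the Spectrum

We now show that for an unrepetitive family
$$d(0,N)/N\to\gamma\quad\text{in }L^1\text{ of the square }|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le4. \tag{8}$$
The idea is that if many stretches of the word grow too slowly on one small disk, a definite fraction as many must do so on the next disk. Following a row of disks we reach $|z|\ge3$, where products cannot cancel. Carrying information inward from infinity in this way recalls Gonchar's work on Padé approximants [15].

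Write $D(p,\sigma)$ for a disk and $\langle\cdot\rangle_D$ for an area average. We use two facts about subharmonic functions. First, if $f$ is subharmonic on $D(p,10\sigma)$, then
$$\langle|f|\rangle_{D(p,2\sigma)}\le13\langle f^+\rangle_{D(p,10\sigma)}-\tfrac94\langle f\rangle_{D(p+\sigma,\sigma)} . \tag{9}$$
Indeed, $F=4\langle f^+\rangle_{D(p,10\sigma)}$ bounds $f$ on $D(p,5\sigma)$. The average of $F-f$ over $D(p,2\sigma)$ is therefore at most $9/4$ times its average over $D(p+\sigma,3\sigma)$. By superharmonicity, the latter is at most its average over $D(p+\sigma,\sigma)$. Now use $|f|\le F+(F-f)$.

Second, if $f$ is subharmonic on $D(p,2\sigma)$ and $\langle|f|\rangle_{D(p,2\sigma)}\le a$, then
$$|f|>t\ \text{ on at most a fraction }Ce^{-ct/a}\text{ of }D(p,\sigma). \tag{10}$$
This is standard. After rescaling, $f$ is on the smaller disk the logarithmic potential of a mass $O(a)$ plus a harmonic function of size $O(a)$. Jensen's inequality then bounds the average of $e^{c|f|/a}$.

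**Parameters.** Take $N$ large and set
$$\delta=\frac{c_1}{\Lambda},\qquad\xi=c_2\delta,\qquad\sigma=\Lambda^{-3/2},\qquad m=\lceil16/g\rceil,\qquad\ell=\lfloor L/2m\rfloor .$$
The small constants $c_1$ and $c_2\le1/25$ are fixed below. The *grid* consists of the points $p\in\sigma(\mathbb Z+i\mathbb Z)$ with $|\mathrm{Re}\,p|\le4$ and $\eta\le|\mathrm{Im}\,p|\le4$.

For an interval $I=[a,b]$ write $|I|=b-a$ and $\gamma_I=d(a,b)/|I|$. A *mark* is a multiple of $\ell$ in $[0,N]$. A *passage* is a closed interval between two distinct marks, and a *block* is a passage of length $\ell$.

Call a mark $j$ *ordinary* if $[j-m\ell,j+m\ell]\subset[0,N]$ and every subinterval $I$ of this window with integer endpoints and $|I|\ge\ell$ satisfies
$$\langle|\gamma_I-\gamma|\rangle_{D(p,10\sigma)}\le\xi\quad\text{for all grid points }p .$$
Let $\mathcal A$ be the set of the other marks.

Away from the ends, being ordinary depends on at most $L$ consecutive letters. By (4), Fubini's theorem and Markov's inequality, random letters fail the test with probability at most
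$$CL^2\sigma^{-2}\xi^{-1}e^{-c\xi^2\ell}\le e^{-c'L/\Lambda^2}.$$
Hypothesis (5) then gives
$$|\mathcal A|\le Ne^{-c''\Lambda^2} \tag{11}$$
for some $c''>0$. This is our only use of the hypothesis.

Call a passage $I$ *faulty at $p$* if $\langle|\gamma_I-\gamma|\rangle_{D(p,2\sigma)}>\delta$. Let $\mathcal F(p)$ be the set of marks that lie in some passage faulty at $p$.

**From one disk to the next.** Suppose that $p$ and $p+\sigma$ are grid points and $\mu(D(p,10\sigma))\le\xi$. We claim that
$$|\mathcal F(p)|\le\frac C\delta\big(|\mathcal F(p+\sigma)|+|\mathcal A|\big). \tag{12}$$

Put $D^+=D(p,10\sigma)$ and $D'=D(p+\sigma,\sigma)$. Let $\hat\gamma$ be the least harmonic majorant of $\gamma$ on $D^+$. The difference $\hat\gamma-\gamma\ge0$ is the Green potential of $\mu|_{D^+}$, so $\langle\hat\gamma-\gamma\rangle_{D^+}\le\xi$. Each $f_I=\gamma_I-\hat\gamma$ is subharmonic on $D^+$.

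Call a mark *clean* if it lies outside $\mathcal A\cup\mathcal F(p+\sigma)$. We first show that (6) holds at a clean mark $j$ for nearly all $z\in D'$.

List the integers in $[\ell,m\ell]$ followed by the larger multiples of $\ell$. Consecutive entries have ratio at most $1+g/16$. We can thus select $O(\log N)$ test lengths from the list, including $\ell$, so that each integer $k\in[\ell,N]$ lies in $[k',(1+g/4)k']$ for some test length $k'$.

The test intervals are $[j-\ell,j+\ell]$ and the intervals in $[0,N]$ of test length having $j$ as an endpoint. Each either lies in the window of the ordinary mark $j$ or is a passage that is not faulty at $p+\sigma$. Hence every test interval $J$ has $\langle|f_J|\rangle_{D(p+\sigma,2\sigma)}\le2\delta$. By (10), all of them satisfy $|f_J|\le g/4$ outside a set $E_j\subset D'$ of relative area at most
$$C(\log N)\,e^{-c/\delta}.$$

Off $E_j$ we have
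$$B_j=\ell\big(f_{[j-\ell,j]}+f_{[j,j+\ell]}-2f_{[j-\ell,j+\ell]}\big)\le g\ell .$$
Since $\hat\gamma\ge4g$, we also have
$$d(j,j+k)\ge2gk'-2(k-k')\ge gk,$$
and likewise on the left of $j$. So (6) and (7) hold off $E_j$. Moreover $\langle B_j\rangle_{D'}\le400\,\xi\ell$, because $j$ is ordinary.

Now take any passage $I$, and let $\theta|I|/\ell$ be the number of its marks that are not clean. We show that
$$\langle|\gamma_I-\gamma|\rangle_{D(p,2\sigma)}\le C_0(\xi+\theta), \tag{13}$$
with $C_0$ independent of $c_1$ and $c_2$. We may assume $\theta<1/4$. All but a fraction $2\theta$ of the blocks of $I$ have two clean endpoints, so subadditivity gives
$$\langle f_I^+\rangle_{D^+}\le\xi+4\theta. \tag{14}$$

For a lower bound, let $j_1<\dots<j_q$ be the clean marks of $I$. Split $[j_1,j_q]$ at its median clean mark, split each half in the same way, and continue. Let $[a_i,b_i]$ be the interval that is split at $j_i$. There are at most $\lceil\log_2N\rceil$ generations, so $\sum_i(b_i-a_i)\le|I|\lceil\log_2N\rceil$. We have exactly
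$$d(j_1,j_q)=\sum_{i<q}d(j_i,j_{i+1})-\sum_{1<i<q}B(a_i,j_i,b_i).$$

By (7), on $D'$ the loss at $j_i$ is at most $B_{j_i}+1+2(b_i-a_i)\mathbf 1_{E_{j_i}}$. The average of the second sum is therefore at most
$$C|I|\big(\xi+\ell^{-1}+(\log N)^2e^{-c/\delta}\big).$$
Fix $c_1$ so small that $(\log N)^2e^{-c/\delta}\le e^{-\Lambda}$. For large $N$ the bound is then $C\xi|I|$.

In the first sum keep only the blocks with two clean endpoints. The two pieces of $I$ outside $[j_1,j_q]$ have total length at most $\theta|I|$, so they change $d$ by at most $2\theta|I|$. Altogether,
$$\langle f_I\rangle_{D'}\ge-C(\xi+\theta).$$
Inserting this and (14) into (9) proves (13).

Fix $c_2\le1/(2C_0)$. By (13), every passage faulty at $p$ has $\theta\ge\delta/(2C_0)$. From these passages choose a subfamily with the same union that covers no point more than twice. Summing over it gives (12).

**The last disk of a row.** For $|z|\ge3$, the three-term recursion shows that adding a letter at either end of a word at least doubles $|M_{11}|$. The other entries of $M$ are thus at most $|M_{11}|/2$ in modulus. It follows that
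$$\|M\|\le2|M_{11}|,\qquad|(MM')_{11}|\ge\tfrac34|M_{11}M'_{11}| .$$
So $\gamma_I$ is within $O(1/\ell)$ of the mean of $\gamma_J$ over the blocks $J$ of $I$. At the rightmost grid point of a row, (13) therefore holds with $\theta$ counting only the marks in $\mathcal A$; we take $C_0$ large enough to cover this case too. At that point $|\mathcal F(p)|\le(C/\delta)|\mathcal A|$.

**Proof of (8).** The disks $D(p,10\sigma)$ have bounded overlap, so at most $C/\xi$ of them have $\mu$-mass above $\xi$. Discard the horizontal rows of the grid that contain their centers. The area lost is $O(\sigma/\xi)=o(1)$.

In each remaining row, iterate (12) from right to left and use (11):
$$|\mathcal F(p)|\le(C/\delta)^{C/\sigma}|\mathcal A|\le N\exp\big(C\Lambda^{3/2}\log\Lambda-c''\Lambda^2\big)<N/\ell .$$
The last step uses $\ell\le e^\Lambda$. If the longest passage were faulty at $p$, then $\mathcal F(p)$ would contain every mark, contradicting this bound. Thus $d(0,N)/N$ is within $\delta+O(\ell/N)$ of $\gamma$ in mean on $D(p,2\sigma)$. Both functions are bounded on the square and $\eta$ is arbitrary, so (8) follows.

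## V. Density of Eigenvalues of Explicit Books

We must still pass from the norm of $M_w$ to its entry $\Delta_N$. Let $Q$ be the matrix of the word $(w,+,w^*,+)$. By (2),
$$\mathrm{tr}\,Q=\pm(z^2\Delta_N^2-2).$$
The identity $Q^2=(\mathrm{tr}\,Q)Q-1$ now gives
$$|z|^2|\Delta_N|^2+3\ \ge\ \|Q^2\|/\|Q\|. \tag{15}$$

If the words $w$ are unrepetitive, so are the words of $Q$ and $Q^2$, since we may discard the $O(L)$ positions near the junctions. By (8), the right side of (15) is $\exp(2N\gamma+o(N))$ in the sense of convergence in measure on the square. Since $\gamma>0$ away from the origin, this is the required lower bound on $|\Delta_N|$. The matching upper bound is $|\Delta_N|\le\|M_w\|$.

Hence $N^{-1}\log|\Delta_N|\to\gamma$ in measure on the square. These functions are potentials of probability measures on $|z|\le2$, so they are bounded in $L^2$ on the square and converge in $L^1$ there. Taking Laplacians gives $\mu_N\to\mu$, which in turn gives convergence of the potentials outside the square. Theorem 1 is proved.

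Here are three examples. In each, $L=\lceil\Lambda^4\rceil$ and (5) holds with the bound $C2^{-L}N$.

1. *Legendre symbols.* Let $N$ be prime and $r_k=\left(\frac kN\right)$. By Weil's bound on character sums, a word of length $L$ occurs at most $2^{-L}N+O(L\sqrt N)$ times [16].

2. *De Bruijn sequences.* In one period of any such sequence of order $n$, a word of length $L\le n$ occurs at most $2^{n-L}$ times.

3. *Champernowne's sequence.* Write $1,2,3,\dots$ consecutively in binary and read the digits as signs. Suppose we stop inside an $n$-digit numeral, so that $N\ge cn2^n$. Discard the windows that meet a numeral shorter than $L$ or two numerals of different lengths. At a given offset, any other window prescribes $L$ digits of one numeral: if it straddles $x$ and $x+1$, the last digits of $x$ determine those of $x+1$. Each word therefore starts at no more than $\sum_{k\le n}k2^{k-L}\le C2^{-L}N$ remaining positions.

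The exponent $o(L/\Lambda^2)$ in (5) cannot be replaced by $\varepsilon L$ for any fixed $\varepsilon>0$. Slightly biased independent signs satisfy that weaker condition, and they change the limit of $N^{-1}\mathrm{tr}\,H_N^2$.

## VI. Folding a Word onto a Different Word

We turn to Theorem 2. An exact fold produces cancellation, but it halves the entropy because the second half of the word copies the first. We shall instead fold a word onto a different word with nearly the same matrix. There will be far more words than distinguishable matrices, so little entropy is lost.

Fix $\rho<R\le1$, and put
$$\rho'=\frac{\rho+R}2,\qquad\rho_j=\rho'+2^{-j}(R-\rho').$$
Call a word $y$ an *$\varepsilon$-eraser* on a disk if $M_y$ or $-M_y$ is uniformly within $\varepsilon$ of $A_+^{-1}$ there. Then $y$ nearly cancels the letter $+$, and $y^*$ nearly cancels the letter $-$.

Three folds square the error. Indeed, let $x$ be an $\varepsilon$-eraser, so that its first column is $\pm(0,1)+O(\varepsilon)$. By (3), the first column of $M_{\Phi^2(x)}$ is $\pm(0,1)+O(\varepsilon^2)$. Since
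$$-z\,e_2e_2^T+S=-A_+^{-1},$$
equation (2) shows that $\Phi^3(x)$ is an $O(\varepsilon^2)$-eraser. This word consists of eight pieces, alternately $x$ and $x^*$, separated by seven single letters.

**The hierarchy.** List all nonempty words as $t_0,t_1,\dots$, with $t_j$ of length at most $j+1$. Choose $\varepsilon_0$ small, depending only on $R/\rho$, and put
$$\varepsilon_{j+1}=\varepsilon_j^{3/2},\qquad K_j=\lfloor\varepsilon_j^{-1/8}\rfloor .$$
Suppose that $\mathcal Y_j$ is a nonempty set of $\varepsilon_j$-erasers on $|z|\le\rho_j$, all of length $n_j-1$. The initial set $\mathcal Y_0$ is chosen in Section VII.

Write $K=K_j$, and let $k$ be the length of $t_j$. For arbitrary $y_0,\dots,y_{K-1}\in\mathcal Y_j$ form
$$x=(y_0,\ \ t_j,\ y_k',\dots,y_1',\ \ +,y_{k+1},\ \dots,\ +,y_{K-1}). \tag{16}$$
Here $y_i'$ is $y_i$ or $y_i^*$ according as the $i$th letter of $t_j$ is $+$ or $-$. Thus $t_j$ is written out and then erased letter by letter.

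There are $|\mathcal Y_j|^K$ such words, each of length $Kn_j-1$. Since $\|A_s\|\le2$, each is an eraser with error $O((12^k+K)\varepsilon_j)$. For small $\varepsilon_0$ we have $12^{j+1}\le K_j$, so the error is $O(\varepsilon_j^{7/8})$.

Sort these words into classes within which the matrices agree to $\varepsilon_j^2$ on $|z|\le\rho_{j+1}$. The matrices are bounded by 3 on $|z|\le\rho_j$, and $\rho_{j+1}/\rho_j\le1-c2^{-j}$. By Cauchy's estimates it suffices to record $O(2^j\log(1/\varepsilon_j))$ Taylor coefficients in $z/\rho_j$, each to $O(\log(1/\varepsilon_j))$ binary digits. The number of classes is thus at most
$$\exp\big(C2^j\log^2(1/\varepsilon_j)\big),$$
with $C$ depending only on $R/\rho$.

Take a largest class. Define $\mathcal Y_{j+1}$ by replacing the eight pieces of $\Phi^3(x)$ with $x_1,x_2^*,\dots,x_7,x_8^*$, where the $x_i$ range independently over this class. Each resulting word is an eraser on $|z|\le\rho_{j+1}$ with error
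$$O(\varepsilon_j^{7/4})+O(\varepsilon_j^2)\le\varepsilon_{j+1}.$$
We have $n_{j+1}=8K_jn_j$, and
$$\frac{\log|\mathcal Y_{j+1}|}{n_{j+1}}\ge\frac{\log|\mathcal Y_j|}{n_j}-\frac{C2^j\log^2(1/\varepsilon_j)}{K_jn_j}.$$
For small $\varepsilon_0$ the losses sum to at most $1/(2n_0)$. Hence, for all $j$,
$$\frac{\log|\mathcal Y_j|}{n_j}\ge h_0:=\frac{\log|\mathcal Y_0|-\frac12}{n_0}. \tag{17}$$

We also need to bound partial products. Let $b_j$ be the largest value of $\log\|M\|$ on $|z|\le\rho'$ over prefixes and suffixes of words in $\mathcal Y_j$. A prefix or suffix at level $j+1$ consists of one prefix or suffix of some $y$ or $y^*$ at level $j$, together with $O(j+1)$ factors of norm at most 3. These factors are single letters, complete $x$'s or $y$'s, runs of pairs $(+,y)$, or their stars. Therefore $b_{j+1}\le b_j+C(j+1)$.

The matrix of any subword is a quotient of two prefix matrices. Thus all subwords of $y$ and $y^*$, for $y\in\mathcal Y_j$, satisfy
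$$\log\|M\|\le2b_j=O(1+j^2)\quad\text{on }|z|\le\rho'. \tag{18}$$

**The stationary law.** Concatenate independent copies of $(+,y)$, with $y$ uniform in $\mathcal Y_J$, and place the origin uniformly within one copy. This gives a stationary law for $s$ with entropy at least $h_0$. Take a weak limit as $J\to\infty$. Entropy is upper semicontinuous on the full shift, so the limit has entropy at least $h_0$.

A word of level $J\ge j$ contains $n_J/n_j$ disjoint words of level $j$ or their stars. Consequently $(s_1,\dots,s_N)$ is a subword of such a word with probability at least $1-N/n_j$. This bound passes to the limit. Take the least $j$ with $n_j\ge N^3$, which is $O(\log\log N)$. By (18) and the Borel–Cantelli lemma, the norm bound in (c) holds almost surely on $|z|\le\rho'$.

For $j>i$, every word of level $j$ contains $t_i$, and so does its star. Hence $t_i$ occurs within distance $n_j$ of the origin with probability at least $1-1/n_j$. Almost surely, then, every word occurs.

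Choose an ergodic component with entropy at least $h_0$ for which both almost sure statements hold. Let $P$ be the law of $r_k=s_ks_{k+1}$ under this component. The map $s\mapsto r$ is two-to-one and preserves entropy, so (a) holds and $h(P)\ge h_0$. For even $N$ we have $|\Delta_N(0)|=1$, and Jensen's formula on $|z|\le\rho'$ gives the eigenvalue count in (c).

## VII. The Price of a Hole

To prove (b) we choose $\mathcal Y_0$.

**Any radius $\rho<1$.** Take $R=(1+\rho)/2$. By (2) and (3), the two distinct words $\Phi^k(+)$ and $\Phi^k(-)$ are $\varepsilon_0$-erasers on $|z|\le R$ once $k$ is large. Since $\log2>1/2$, equation (17) gives $h_0>0$.

**Small radii.** Take $R=2\rho$, so that $\varepsilon_0$ is an absolute constant. For a uniformly random word $y$ of length $n$, expand
$$M_y=\prod_k(S+s_kz\,e_1e_1^T)$$
in the signs. Distinct monomials are orthonormal, and hence
$$\mathbb E\|M_y-S^n\|_{\rm HS}^2\le(1+|z|^2)^n-1 .$$
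By subharmonicity, the supremum of $\|M_y-S^n\|_{\rm HS}^2$ on $|z|\le2\rho$ is at most three times its mean on $|z|=4\rho$.

Let $n$ be the largest odd integer with $3((1+16\rho^2)^n-1)\le\varepsilon_0^2/8$. For small $\rho$ we have $n\ge c\rho^{-2}$. At least half of all words have $M_y$ uniformly within $\varepsilon_0/2$ of $S^n=\pm S$. Since $\|A_+^{-1}+S\|\le2\rho\le\varepsilon_0/2$, these words are $\varepsilon_0$-erasers. Taking them as $\mathcal Y_0$, with $n_0=n+1$, gives
$$h_0\ge\log2-2/n_0\ge\log2-C\rho^2 .$$
After enlarging $C$, the two choices together prove (b).

**The converse.** The function $\gamma_P$ is subharmonic, nonnegative and zero at the origin. If $\mu_P$ vanishes on $|z|<\rho$, then $\gamma_P$ is harmonic there, and the minimum principle makes it zero throughout the disk. Since $\Delta_n$ is monic, the mean of $\gamma_P$ on $|z|=t$ is at least $\log t$. Hence $\rho\le1$.

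For the entropy, take $z=te^{i\pi/4}$ and a unit vector $v$. Averaging over one fair sign gives
$$\mathbb E|A_sv|^{-1}=1-\tfrac12t^2|v_1|^2+\tfrac32\big(\mathrm{Re}\,zv_1\bar v_2\big)^2+O(t^3).$$
At the next step, $v$ is replaced by $(-v_2,v_1)+O(t)$. Our choice of $\arg z$ gives
$$(\mathrm{Re}\,zv_1\bar v_2)^2+(\mathrm{Re}\,z\bar v_1v_2)^2=t^2|v_1v_2|^2\le t^2/4 .$$
It follows that, for $t$ at most an absolute constant $t_*$,
$$\mathbb E|A_{s'}A_sv|^{-1}\le1-t^2/8+O(t^3)\le1-t^2/9 .$$
Iterate this and apply Markov's inequality. For even $n$, at most
$$2^ne^{\varepsilon n}(1-t^2/9)^{n/2}$$
words of length $n$ have $\|M_w(z)\|\le e^{\varepsilon n}$.

Now take $t=\min(\rho/2,t_*)$. Since $\gamma_P(z)=0$, these words carry probability tending to one, for every $\varepsilon>0$. Therefore
$$h(P)\le\log2-t^2/18\le\log2-c\rho^2 .$$
This completes the proof of Theorem 2.

## VIII. Conclusion and Open Questions

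The weights $2^{-L}$ of HOZ do determine the limiting density of eigenvalues, and it is enough that words of length $(\log\log N)^4$ do not greatly exceed them. The mere presence of every word does not even determine the support of the density of states. Giving up entropy of order $\rho^2$ per letter, and no less, opens a hole of radius $\rho<1$ at the origin.

Two questions remain. We do not know whether Theorem 1 holds for every normal sequence, meaning that each fixed word has the right limiting frequency. Our proof loses a little at each of $\log N$ scales, which is why $L$ has to grow. We also do not know whether a stationary book of positive entropy can have the whole open unit disk as its hole.

## Appendix: Large Deviations

We derive (4) by Le Page's contraction method [17]. Put $G_n=A_{s_n}\cdots A_{s_1}$, which has the same law as $M_w$.

For $z\ne0$, the matrices $A_+A_-^{-1}$ and $A_-^{-1}A_+$ are nontrivial unipotents with different fixed lines. No probability measure on the projective line is invariant under both. By Propositions 2.2 and 2.3 of [3], this implies that $\gamma(z)>0$ and that $n^{-1}\log|G_nv|\to\gamma(z)$ in probability, uniformly over unit vectors $v$.

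Consequently, for some $k$, we have $\mathbb E\log|G_kv|\ge1$ for all unit $v$ and all parameters near $z$. For small $\alpha>0$ this gives $\mathbb E|G_kv|^{-2\alpha}\le1-\alpha$. Iterating, and covering $\mathcal K$ by finitely many such neighborhoods, we obtain
$$\mathbb E|G_nv|^{-2\alpha}\le Cq^n,\qquad q<1,$$
uniformly on $\mathcal K$. Jensen's inequality then gives $\inf_{\mathcal K}\gamma>0$.

For unit vectors $v,v'$, the sine of the angle between $G_nv$ and $G_nv'$ is at most $\min(1,|G_nv|^{-1}|G_nv'|^{-1})$. By the Cauchy–Schwarz inequality its expectation is at most $Cq^n$. The one-step increment $\log(|A_sv|/|v|)$ is Lipschitz in this angle. Summing over the steps shows that $\mathbb E\log|G_nv|$ varies by $O(1)$ as $v$ varies. Averaging $v$ over a stationary measure yields
$$\mathbb E\log|G_nv|=n\gamma+O(1).$$

The martingale
$$\mathbb E\big[\log|G_nv|\ \big|\ s_1,\dots,s_k\big]=\log|G_kv|+(n-k)\gamma+O(1)$$
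therefore has bounded increments. Azuma's inequality, applied with $v=e_1$ and $v=e_2$, gives (4).
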